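# The Price of Double Effectiveness in Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label predictor can be trained to order the labels of each instance, or the instances of each label. Wu and Zhou (2017) attached a margin to each task, related the two margins to eleven performance measures, and recommended maximizing both. We determine how much margin this costs in the worst case when the features may be chosen freely. With $l$ distinct labels and their Frobenius regularizer, the worst ratio of the best label-wise margin to the best double margin is
$$\Theta\!\left(\frac{\log\log l}{(\log\log\log l)^2}\right).$$
The upper bound turns any label-wise effective predictor into one that is optimal on all eleven measures. The lower bound holds for every kernel, and it applies as soon as macro-AUC equals 1. Among Schatten $p$-norms, the Frobenius norm has the uniquely smallest order of loss: the ratio is $(\log l)^{\Theta(1)}$ for $1\le p<2$ and $\Theta(l^{1/2-1/p})$ for $p>2$.

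## 1. Introduction

In multi-label classification an object carries several labels at once, such as the topics of an article or the tags of a photograph. The predictions on a dataset form a matrix. Some performance measures, such as ranking loss, read this matrix row by row. Others, such as macro-AUC, read it column by column.

Wu and Zhou (2017) organized eleven measures around two margins. Eight measures are tied to the *label-wise* margin, which compares scores within a row. Macro-AUC and macro-F1 are tied to the *instance-wise* margin, which compares scores within a column. A predictor with both margins positive is *double effective*, and their LIMO approach seeks one under a Frobenius norm penalty. Their analysis uses only the signs of the margins. It leaves open whether a large label-wise margin must be given up to obtain the other one.

For fixed features the loss can be total, since a linear multiclass predictor can be perfect when a class is not a halfspace (see Daniely et al., 2012). We therefore optimize over the features too, as in the theory of margin complexity (Forster et al., 2003; Linial et al., 2007). The closest work in this model concerns retrieval. The first version of Weller et al. (2025) showed that row-wise thresholds and a global threshold need the same dimension up to an additive constant. Bangachev et al. (2025) identified these two geometries with minimizers of the InfoNCE and sigmoid losses. Bangachev et al. (2026) studied how the margin depends on the dimension.

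When each weight vector is normalized separately, as in those margin studies, one extra feature absorbs the row thresholds at constant cost. Multi-label methods instead give all labels a shared budget, through the Frobenius norm (Elisseeff and Weston, 2002; Wu and Zhou, 2017) or the trace norm (Yu et al., 2014). Every label then pays for the extra feature, and the same argument loses a factor $O(\sqrt l)$. We know of no better earlier upper bound, and of no unbounded lower bound.

In this paper, we find the exact order of the loss for the Frobenius norm and classify the other Schatten norms. The loss comes from labels whose weight vectors have very different lengths.

Section 2 fixes the notation, and Section 3 states the results and proves the upper bounds. Section 4 constructs the hard label matrix. Section 5 concludes, and the longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Notation

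Let $Y\in\{0,1\}^{m\times l}$ be a label matrix. A linear predictor is a score matrix $F_{ij}=\langle x_i,w_j\rangle$, with weights $W=[w_1,\dots,w_l]$ and features $x_i$ of any dimension. Unless stated otherwise, $\|x_i\|\le1$. The smallest label-wise and instance-wise margins are
$$\gamma^{\rm label}(F)=\min_{y_{iu}=1,\ y_{iv}=0}(F_{iu}-F_{iv}),\qquad \gamma^{\rm inst}(F)=\min_{y_{aj}=1,\ y_{bj}=0}(F_{aj}-F_{bj}).$$

We say that $F$ *separates* $Y$ if $(2y_{ij}-1)F_{ij}\ge\frac12$ for all $i,j$. Both margins are then at least 1, every positive entry outscores every negative entry, and thresholding at zero returns $Y$. So $F$ is optimal on all eleven measures, including micro-AUC.

We call $Y$ *admissible* if every row and column contains both a 0 and a 1, and no two columns are equal. The first condition is needed to define the measures. The second prevents charging repeatedly for a duplicated label.

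The Schatten norm $\|W\|_p$ is the $\ell_p$ norm of the singular values, and $\|W\|_F=\|W\|_2$. The letters $c,C$ denote positive constants that depend at most on $p$. We put
$$\psi(n)=\lambda/(\ln\lambda)^2,\qquad \lambda=\max\{8,\ln\ln n\}.$$
This function is nondecreasing.

### 2.2 Factorization Norms

Taking infima over all factorizations $A_{ij}=\langle x_i,w_j\rangle$ with $\|x_i\|\le1$, define
$$N_p(A)=\inf\|W\|_p,\qquad \Gamma(A)=\inf\max_j\|w_j\|.$$
Thus $\Gamma$ is the usual $\gamma_2$ norm. The following standard facts come from concatenating, tensoring, rescaling and projecting factorizations.

- $\Gamma$ and $N_2$ are norms, and $N_p(A+A')\le\sqrt2\,(N_p(A)+N_p(A'))$.
- If $\Gamma(A)\le1$ and $\varphi(\rho)=\sum a_k\rho^k$ is applied entrywise, then $\Gamma(\varphi(A))\le\sum|a_k|$.
- The matrix $(s_jA_{ij})$ has $N_2\le\Gamma(A)(\sum_js_j^2)^{1/2}$.
- $N_p(A)\le\sqrt{\operatorname{rank}A}\;N_2(A)$ for $p\ge1$.

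## 3. Theoretical Results

**Definition 1.** The **optimal margins** $\gamma_p^{\rm label}(Y)$, $\gamma_p^{\rm inst}(Y)$ and $\gamma_p^{\rm double}(Y)$ are the suprema of $\gamma^{\rm label}(F)$, of $\gamma^{\rm inst}(F)$ and of their minimum, over all $F$ with $N_p(F)\le1$.

**Definition 2.** The **price of double effectiveness** $\Pi_p(l)$ is the supremum of $\gamma_p^{\rm label}(Y)/\gamma_p^{\rm double}(Y)$ over admissible $Y$ with at most $l$ labels.

For $p=2$, the inverse squares of the optimal margins are the hard-margin objective values of LIMO-label, LIMO-inst and LIMO with the best features. We begin with the elementary ways to remove thresholds.

**Lemma 1.** *Let $Y$ be admissible and $F_{ij}=\langle x_i,w_j\rangle$.*

*(a) If $\gamma^{\rm inst}(F)>0$, there are $\tau_j$ with $|\tau_j|\le\|w_j\|$ and $(2y_{ij}-1)(F_{ij}-\tau_j)\ge\gamma^{\rm inst}(F)/2$. For $p\le2$, the matrix $(F_{ij}-\tau_j)$ has $N_p\le3\|W\|_p$.*

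*(b) If $\gamma^{\rm label}(F)\ge1$, then $\|W\|_F\ge\sqrt l/2$, and there are $t_i$ with $(2y_{ij}-1)(F_{ij}-t_i)\ge\frac12$. For $s_j\ge\max\{\|w_j\|,\frac12\}$, this inequality remains true when $t_i$ is clipped to $[-2s_j,2s_j]$.*

*Proof.* Let $\tau_j$ and $t_i$ be the midpoints of the gaps between positive and negative scores. For (a), use features $(x_i,1)$ and weights $(w_j,-\tau_j)$, and note that $\|\tau\|\le\|W\|_F\le\|W\|_p$.

For (b), distinct labels satisfy $\|w_u-w_v\|\ge1$. Hence $\binom l2\le\sum_{u<v}\|w_u-w_v\|^2\le l\|W\|_F^2$. The clipping claim follows from $|F_{ij}|\le s_j$. ∎

By (a), $\gamma_p^{\rm double}\ge\gamma_p^{\rm inst}/3$ for $p\le2$. In this range only the label-wise margin can suffer an unbounded loss.

### 3.1 The Price under the Frobenius Norm

**Theorem 1.** *Let $Y$ be admissible, with at most $\kappa$ relevant labels per instance. If a predictor with weights $W$ has label-wise margin at least 1, then some $F'$ separates $Y$ with $N_2(F')\le C\psi(\kappa)\|W\|_F$. In particular, $\Pi_2(l)\le C\psi(l)$.*

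The idea is to switch a label off when the threshold exceeds its range of scores. The switches form a triangular pattern, which is costly. We reduce that cost by first compressing the scores on one side.

*Proof.* Put $\lambda=\max\{8,\ln\ln\kappa\}$, $L=\max\{1,\frac14\ln\lambda\}$ and $\sigma=L^4\|W\|_F/\sqrt l$. By Lemma 1(b), $\sigma\ge L^4/2$. Take $t_i$ from that lemma, and split the labels into three groups.

(a) *Labels with $\|w_j\|\le\sigma$.* Subtract $t_i$ clipped to $[-2\sigma,2\sigma]$. This separates these columns, with $N_2\le\|W\|_F+2\sigma\sqrt l\le3L^4\|W\|_F$.

(b) *Labels with $\|w_j\|>\max\{\sigma,\sqrt\kappa\}$.* Use $y_{ij}-\frac12$. Since $\Gamma(Y)\le\sqrt\kappa$, these columns have $N_2\le2\|W\|_F$.

(c) *The remaining labels.* Choose $s_j=2^{b_j}\sigma\in[\|w_j\|,2\|w_j\|)$, with an integer $1\le b_j\le\log_2\kappa+2$. Write $t_i=\varepsilon_i|t_i|$ with $\varepsilon_i=\pm1$, and set
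$$Q_{ij}=\mathbf 1[\,|t_i|>s_j\,],\qquad R_{ij}=\frac{\varepsilon_iF_{ij}-(1-Q_{ij})|t_i|}{3s_j}.$$
Each row of $Q$ selects an initial segment of the possible values of $b_j$. That segment is a disjoint union of $O(\lambda)$ dyadic intervals, and each value lies in $O(\lambda)$ dyadic intervals. Hence $\Gamma(Q)\le C\lambda$.

The number $(1-Q_{ij})|t_i|/s_j$ is coordinate $b_j$ of the vector
$$\Big(\tfrac{|t_i|}{2^b\sigma}\,\mathbf 1[\,|t_i|\le2^b\sigma\,]\Big)_b ,$$
whose norm is at most $2/\sqrt3$. Hence $\Gamma(R)\le(1+2/\sqrt3)/3<1$.

Now consider the entire function
$$\varphi(\rho)=\frac{\sin^2(L\sqrt\rho)+\rho}{L^2}.$$
The absolute values of its Taylor coefficients sum to $(\sinh^2L+1)/L^2\le e^{2L}$. Moreover,
$$\varphi(\rho)\le\rho\quad(\rho\le0),\qquad \min\{\rho/2,L^{-4}\}\le\varphi(\rho)\le2/L^2\quad(0\le\rho\le1).$$
The lower bound uses the sine term for $\rho\le L^{-2}$ and the linear term otherwise. Define
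$$F'_{ij}=6\varepsilon_is_j\big(\varphi(R_{ij})-3Q_{ij}/L^2\big).$$

If $Q_{ij}=1$, then $|t_i|>|F_{ij}|$, so $2y_{ij}-1=-\varepsilon_i$. Thus $(2y_{ij}-1)F'_{ij}\ge6s_j/L^2\ge\frac12$.

If $Q_{ij}=0$, then $R_{ij}=\varepsilon_i(F_{ij}-t_i)/(3s_j)$. Thus $(2y_{ij}-1)F'_{ij}\ge6s_j\min\{1/(12s_j),L^{-4}\}\ge\frac12$.

These columns have $N_2\le C(e^{2L}+\lambda/L^2)\|W\|_F$. Since $L^4\le Ce^{2L}\le C\sqrt\lambda$, adding the three costs proves the theorem. ∎

The unusual rate in Theorem 1 cannot be improved, even if only one of the two margins has to be large.

**Theorem 2.** *For every large $l$ there is an admissible $Y$ with at most $l$ labels and the following property. Every $F$ with $N_2(F)\le1$ and $\gamma^{\rm inst}(F)>0$ satisfies*
$$\max\{\gamma^{\rm label}(F),\gamma^{\rm inst}(F)\}\le C\,\gamma_2^{\rm label}(Y)/\psi(l).$$
*Consequently $\Pi_2(l)=\Theta(\psi(l))$.*

The proof is in Section 4.

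### 3.2 The Price under Other Schatten Norms

**Theorem 3.** *For $2<p\le\infty$ we have $\Pi_p(l)=\Theta(l^{1/2-1/p})$. For $1\le p<2$ and large $l$ we have $(\ln l)^{c}\le\Pi_p(l)\le C(\ln l)^{3/2}$.*

*Proof.* (a) *Upper bounds.* Let $\gamma^{\rm label}(F)\ge1$, $p'=\max\{p,2\}$ and $\sigma=l^{-1/p'}\|W\|_{p'}$. Then $\sigma\ge\|W\|_F/\sqrt l\ge\frac12$. Let $b_j\ge0$ be the least integer with $s_j=2^{b_j}\sigma\ge\|w_j\|$. Subtracting the clipped thresholds of Lemma 1(b) gives a separating predictor.

The $\ell_{p'}$ norm of the column lengths of $W$ is at most $\|W\|_{p'}$. So for $b\ge1$, at most $l2^{-(b-1)p'}$ labels have $b_j=b$, and none do if $p=\infty$. The subtracted matrix is therefore a sum of $O(\log l)$ matrices of rank at most one, one for each $b$. Their $N_2$ norms are at most $2\sigma\sqrt l$ for $b=0$, and at most $4\sigma\sqrt l\,2^{(b-1)(1-p'/2)}$ for $b\ge1$.

For $p>2$ these bounds sum to at most $Cl^{1/2-1/p}\|W\|_p$, and $N_p\le N_2$. For $p<2$ they sum to at most $C\ln l\,\|W\|_p$, and the rank costs a further factor $C\sqrt{\ln l}$.

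(b) *Lower bound for $p>2$.* Take as label sets the $l$ singletons and their complements. The features $\pm e_i$ and $W=I$ give label-wise margin 1 with $\|W\|_p=l^{1/p}$. If the instance-wise margin is at least 1, the scores of a singleton and its complement differ by at least 1 on every label. Hence $\|W\|_p\ge\|W\|_\infty\ge\sqrt l/2$.

(c) The lower bound for $p<2$ uses the matrix of Section 4 and is proved in Appendix A.3. ∎

### 3.3 Summary

**Table 1.** The price of double effectiveness.

| Regularizer | $\Pi_p(l)$ |
|---|---|
| $1\le p<2$, including the trace norm | $(\log l)^{\Theta(1)}$ |
| $p=2$, as in LIMO | $\Theta\big(\log\log l/(\log\log\log l)^2\big)$ |
| $2<p\le\infty$, including the spectral norm | $\Theta(l^{1/2-1/p})$ |

With expressive features, asking for both margins is almost free under LIMO's regularizer. It is asymptotically more expensive under every other Schatten norm.

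## 4. The Staircase Construction

We build groups of labels at $K$ scales and switch them on in a triangular pattern. A label-wise predictor can do this cheaply by moving its threshold. An instance-wise effective predictor has to represent the pattern itself.

Each group is a threshold function with geometric weights, in the spirit of Goldmann et al. (1992). The final step is the classical Hilbert matrix argument for triangular matrices (Kwapień and Pełczyński, 1970; see also Forster et al., 2003).

### 4.1 Formulation

Let $K$ be a large power of two, and put
$$r=\lceil\ln K\rceil,\qquad J=\{K,2K,\dots,K^2\},\qquad b^*=K^2.$$
Let $G$ be a product of copies of $\mathbb Z_5$, with $(k+1)r$ coordinates $u_{k\iota}$ at each level $k=0,\dots,b^*$. Define $h:\mathbb Z_5\to\mathbb Z$ by $h(\pm1)=\pm1$ and $h=0$ elsewhere. For $b\in J$, set
$$S_b(u)=\sum_{k=0}^b2^{b-k}\sum_\iota h(u_{k\iota}),\qquad M_b=4r2^b.$$
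Then $|S_b|<M_b$. Expectations over $G$ are uniform unless indicated.

The instances are the pairs $(a,z)\in J\times G$. The labels are the triples $(b,z',e)$ with $b\in J$, $z'\in G$ and $1\le e\le4^{b^*-b}$. Set
$$y_{(a,z),(b,z',e)}=1\iff a\le b\ \text{ and }\ S_b(z-z')\ge1.$$
To make the columns distinct, number the labels from 0 and add one instance for each binary digit. Its relevant labels are those in which that digit is 1.

The resulting matrix $Y_K$ is admissible and has at most $e^{K^5}$ labels. If $l_b$ is the number of labels at scale $b$, then
$$l_bM_b^2=B^2/K\quad\text{for all }b\in J,\qquad\text{where }B^2=K|G|M_{b^*}^2.\tag{1}$$

**Lemma 2.** *Some $F$ has label-wise margin at least 1 on $Y_K$, with $N_2(F)\le CB$ and $N_1(F)\le C\sqrt r\,B$.*

*Proof.* Let $t_a=2^{-K}M_a$. On instance $(a,z)$, use the scores $S_b(z-z')+t_a\mathbf 1[a\le b]$. Relevant labels score at least $t_a+1$. Irrelevant labels score at most $t_a$, because $M_b\le t_a$ for $b<a$. On the added instances, use the scores $y_{ij}$.

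Encode $z_{k\iota}$ by a one-hot vector of length $(4r2^k)^{-1/2}$, and $a$ by a one-hot unit vector. Give each added instance its own unit feature. All feature vectors have norm at most $\sqrt2$.

The block of $W$ for level $k$ has $5(k+1)r$ rows. In this block, a label of scale $b$ has squared length at most $(k+1)2^{-k}M_b^2$. By (1), the block has squared Frobenius norm at most $(k+1)2^{-k}B^2$.

The remaining $O(K^5)$ rows have Frobenius norm $O(K^{5/2}2^{-K}B)$, since $M_b\ge2^K$. Now sum over the blocks, bounding each trace norm by $\sqrt{\rm rank}$ times the Frobenius norm. ∎

### 4.2 Analysis

For $f:G\to\mathbb R$, let $\|f\|_A$ be the sum of the absolute values of its Fourier coefficients. From now on, $L=\lceil2\log_2r\rceil$. The next lemma shows that a unit margin forces scores of order $M_b/L^2$. This matches the compression used in Theorem 1.

**Lemma 3.** *For each $b\in J$ there is a probability distribution $\nu_b$ on $G$ such that $\mathbb E_{\nu_b}f\ge cM_b/L^2$ for every $f$ satisfying:*

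1. *$f(u)\ge0$ whenever $S_b(u)\ge1$;*
2. *$f(u)-f(u')\ge1$ whenever $S_b(u)=1$ and $S_b(u')=-1$;*
3. *$\|f\|_A\le rM_b$.*

The proof is in Appendix A.2.

*Proof of Theorem 2.* Take the largest power of two $K$ with $e^{K^5}\le l$. Then $\psi(l)=\Theta(\ln K/L^2)$. Let $F$ be instance-wise effective on $Y_K$, scaled so that one of its two margins is at least 1, and write $\|W\|_F=\beta B$. By Lemma 2, it suffices to prove $\beta\ge c\ln K/L^2$. We may assume $\beta\le r/3$.

Take $\tau_j$ from Lemma 1(a). Let $x_a(z)$ be the feature vector of $(a,z)$ with a 1 appended. Let $v_b(z')$ be the average of $(w_j,-\tau_j)$ over the labels $j=(b,z',e)$. By (1) and convexity,
$$\sum_{b\in J}\mathbb E\|v_b\|^2/M_b^2\le2K\beta^2.$$
So the set $J'$ of scales with $\mathbb E\|v_b\|^2\le4\beta^2M_b^2$ has size $n\ge K/2$. For $a,b\in J'$, put
$$f_{ab}(u)=\mathbb E_{z'}\langle x_a(z'+u),v_b(z')\rangle=\mathbb E_z\langle x_a(z),v_b(z-u)\rangle.\tag{2}$$
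Parseval's identity and Cauchy–Schwarz give $\|f_{ab}\|_A\le3\beta M_b\le rM_b$.

For $a>b$, the function $f_{ab}$ is negative. For $a\le b$, it satisfies condition 1 of Lemma 3. It also satisfies condition 2, because the $\tau_j$ cancel in $f_{ab}(u)-f_{ab}(u')$. The first expression in (2) then bounds this difference below by $\gamma^{\rm inst}(F)$, and the second bounds it below by $\gamma^{\rm label}(F)$.

Hence the matrix
$$T_{ab}=\frac{\mathbb E_{\nu_b}f_{ab}}{M_b}=\mathbb E_z\Big\langle x_a(z),\ \frac{\mathbb E_{u\sim\nu_b}v_b(z-u)}{M_b}\Big\rangle$$
has $T_{ab}\ge c/L^2$ for $a\le b$ and $T_{ab}<0$ for $a>b$. The displayed factorization gives $\Gamma(T)\le3\beta$.

Renumber $J'$ in order as $1,\dots,n$. By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(b-a)$ has operator norm at most $\pi$. Therefore
$$3\pi n\beta\ \ge\ \sum_{a\ne b}\frac{T_{ab}}{b-a}\ \ge\ \frac c{L^2}\sum_{d=1}^{n-1}\frac{n-d}{d}\ \ge\ \frac{c\,n(\ln n-1)}{L^2}.\qquad∎$$

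## 5. Conclusion

We have determined the order of the margin that is lost when a label-wise effective predictor must also be instance-wise effective. Under the Frobenius norm the loss is unbounded but grows extremely slowly, and every other Schatten norm loses more.

These results concern margins on a given dataset with freely chosen features. They make no claim about generalization. The exponent of $\log l$ for $p<2$ remains open, as does the price when the feature dimension is restricted.

## Appendix A: Proofs

### A.1 Fourier Estimates

For a character $\chi$ of $\mathbb Z_5$, let $\theta_\chi(\zeta)=\mathbb E[\chi e^{\zeta h}]$. The trivial character gives $\theta_1(\zeta)=(3+2\cosh\zeta)/5$. For $\chi\ne1$ and complex $|\zeta|\le1$,
$$|\theta_\chi(\zeta)|\le\tfrac25(e-1)<1-\tfrac25(\cosh1-1)\le|\theta_1(\zeta)|.\tag{3}$$
For real $|\alpha|\le\pi$, we have $0<\theta_1(\mathrm i\alpha)\le e^{-\alpha^2/40}$. For $\chi\neq1$, we have $|\theta_\chi(\mathrm i\alpha)|\le(2+2\cos\frac\pi5)/5\le e^{-\alpha^2/40}$ as well.

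Put $\bar S_b=2^{-b}S_b$. For a character $\chi$ of $G$, the expectation $\mathbb E[\chi e^{\mathrm it\bar S_b}]$ is a product over coordinates. Keeping only level 0 or only level $k$ gives, for $|t|\le\pi2^b$,
$$\big|\mathbb E[\chi e^{\mathrm it\bar S_b}]\big|\le\omega(t):=\begin{cases}e^{-rt^2/40},&|t|\le\pi,\\ e^{-(k+1)r/20},&2^{k-1}\pi<|t|\le2^k\pi,\ k\ge1.\end{cases}$$
For large $r$ and $0<t_0\le1$, it follows that
$$\omega(t)\le C(1+|t|)^{-12},\qquad\int_{|t|>t_0}(1+|t|)\,\omega(t)\,dt\le Ce^{-rt_0^2/40}.\tag{4}$$

For an integer $s$, define the following functions on $G$. Their integral forms come from Fourier inversion, and both integrals are over $|t|\le\pi2^b$:
$$\begin{aligned}\delta_{b,s}&=2^b\,\mathbf 1[S_b=s]=\frac1{2\pi}\int e^{\mathrm it\bar S_b}e^{-\mathrm its2^{-b}}\,dt,\\ \partial_b&=2^{b-1}(\delta_{b,1}-\delta_{b,-1})=\frac1{2\pi\mathrm i}\int e^{\mathrm it\bar S_b}\,2^b\sin(2^{-b}t)\,dt.\end{aligned}\tag{5}$$

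The variable $\bar S_b$ is symmetric with variance at most $r$. Its characteristic function is positive everywhere, and it is at least $\frac12$ for $|t|\le r^{-1/2}$. Using (4) with $t_0=1$, we get
$$\mathbb E\,\delta_{b,1}=\mathbb E\,\delta_{b,-1}\ge c/\sqrt r.\tag{6}$$

### A.2 Proof of Lemma 3

Write $M=M_b$ and $\eta=e^{-r/(40L^4)}$. Note that $\eta$ decays faster than every power of $1/r$. Define
$$Z(\zeta)=\mathbb E\,e^{\zeta\bar S_b},\qquad g(\zeta)=\mathbb E[fe^{\zeta\bar S_b}]/Z(\zeta).$$
We will read the margin from $g$ on the imaginary axis, and the size of the scores from $g$ on the real axis.

By (3), $g$ is analytic on $|\zeta|\le1$ and $|g|\le\|f\|_A\le rM$ there. Its Taylor polynomial $P$ of degree $L$ is real. Since $2^{-L}\le r^{-2}$, Cauchy's estimates give
$$|g-P|\le M/r\ \text{ on }|\zeta|\le\tfrac12,\qquad|g'-P'|\le4M/r\ \text{ on }|\zeta|\le\tfrac14.\tag{7}$$

*Step 1: the margin.* On power series with real coefficients, define the real linear functional
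$$\Lambda(g)=\frac{r^{3/2}}{2\pi\mathrm i}\int_{|t|\le L^{-2}}g(\mathrm it)\,Z(\mathrm it)\,2^b\sin(2^{-b}t)\,dt.$$
Condition 2 and (6) give $\mathbb E[f\partial_b]\ge c2^b/\sqrt r$. By (4) and (5),
$$\Lambda(g)\ge c\,r2^b-Cr^{5/2}\eta M\ge cM.$$
Pair $t$ with $-t$, and use $0<Z(\mathrm it)\le e^{-rt^2/40}$. For every such series $\tilde g$, this gives
$$|\Lambda(\tilde g)|\le C\max_{|\zeta|\le L^{-2}}|\tilde g'(\zeta)|.\tag{8}$$
Applying (8) to $g-P$ and using (7), we obtain $\Lambda(P)\ge cM$.

*Step 2: passing to the real axis.* Let $I=[L^{-2},\frac12]$. Bernstein's inequality states that a polynomial of degree at most $L$ that is bounded by 1 on $[-1,1]$ is bounded by $|z+\sqrt{z^2-1}|^L$ at every complex $z$. Here the branch has modulus at least 1.

The increasing affine map from $I$ onto $[-1,1]$ sends the disc $|\zeta|\le2L^{-2}$ to within $O(L^{-2})$ of $-1$. There Bernstein's bound is $(1+O(1/L))^L=O(1)$. With Cauchy's estimate and (8), this gives
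$$|\Lambda(\tilde P)|\le CL^2\max_I|\tilde P|$$
for all real polynomials $\tilde P$ of degree at most $L$.

By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented on these polynomials by a signed measure on $I$ of total variation at most $CL^2$. Let $\mu$ be its absolute value, normalized to a probability measure. It does not depend on $f$. We get $\int|P|\,d\mu\ge cM/L^2$, and then $\int|g|\,d\mu\ge cM/L^2$ by (7).

*Step 3: the sign.* For $\zeta\in I$, the value $g(\zeta)$ is the mean of $f$ under the distribution with density $e^{\zeta\bar S_b}/Z(\zeta)$. Under this distribution, the event $S_b\le0$ has probability at most
$$1/Z(\zeta)\le(1+\zeta^2/5)^{-r}\le\eta.$$
Condition 1 and $|f|\le\|f\|_A$ give $g\ge-\eta rM$ on $I$. Therefore
$$\int g\,d\mu\ge\int|g|\,d\mu-2\eta rM\ge cM/L^2.$$
Let $\nu_b$ be the $\mu$-mixture of these distributions. ∎

### A.3 Proof of the Lower Bound for $1\le p<2$

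Define $q\in[\frac23,1)$ by $\frac1q=\frac12+\frac1p$. Suppose that $F$ separates $Y_K$ with $\|W\|_p\le\beta B$, where $\beta\ge1$. We prove that
$$\beta\ge c\,r^{-3/2}K^{(1-q)^2/(8q)}.\tag{9}$$
With $K$ chosen as in Theorem 2, Lemmas 1(a) and 2 then give $\Pi_p(l)\ge(\ln l)^c$. We may assume $\beta\le K$.

*Step 1: a matrix inequality.* Let $T=\Xi^\top V$ be square, and let $\Delta$ be either of its strict triangles. Then
$$\sum_a|T_{aa}|^q\le(\|\Xi\|_F\|V\|_p)^q+\sum_{(a,b)\in\Delta}|T_{ab}|^q.\tag{10}$$
Indeed, zeroing the entries in $\Delta$ leaves a matrix with eigenvalues $T_{aa}$. Now apply three standard facts (see Bhatia, 1997):

- Weyl's inequality $\sum_i|\lambda_i(A)|^q\le\|A\|_q^q$;
- Rotfel'd's inequality $\|A+A'\|_q^q\le\|A\|_q^q+\|A'\|_q^q$;
- Hölder's inequality $\|\Xi^\top V\|_q\le\|\Xi\|_F\|V\|_p$.

For random matrices, the first term on the right of (10) has mean at most $(\mathbb E\|\Xi\|_F^2)^{q/2}(\mathbb E\|V\|_p^p)^{q/p}$.

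*Step 2: averaging kernels.* For $\delta:G\to\mathbb R$, let $\|\delta\|_*=\max_\chi|\mathbb E[\delta\chi]|$. For $b\in J$ and integer $s$, (4) and (5) give
$$\|\delta_{b,0}\|_*,\ \|\partial_b\|_*\le C,\qquad\|\delta_{b,s}-\delta_{b,0}-s2^{-b}\partial_b\|_*\le C(s2^{-b})^2,\tag{11}$$
$$\|\delta_{b,0}-\delta_{b^*,0}\|_*,\ \|\partial_b-\partial_{b^*}\|_*\le2^{-K/2}.\tag{12}$$
For (11), use $|e^{-\mathrm is\alpha}-1+\mathrm is\sin\alpha|\le Cs^2\alpha^2$. For (12), bound the range $|t|>2^{K/8}$ by (4). On the remaining range, use $|\bar S_b-\bar S_{b^*}|\le r(K^2+3)2^{-K}$ and $|2^b\sin(2^{-b}t)-t|\le|t|^34^{-K}$.

*Step 3: sampling labels.* Draw a uniform $z'\in G$, and a uniform $e_b$ for each scale $b$. Let $v_b=w_{(b,z',e_b)}/M_b$ and $\beta_b=(\mathbb E\|v_b\|^2)^{1/2}$. By (1), $\sum_b\beta_b^2\le K\beta^2$.

For $n$ dividing $K$, split $J$ into windows of $n$ consecutive scales. Draw a uniform window $I$ independently, and put $V_I=[v_b]_{b\in I}$. By (1), $\mathbb E\,V_IV_I^\top=nWW^\top/B^2$. The map $A\mapsto\operatorname{tr}A^{p/2}$ is concave on positive semidefinite matrices, so
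$$\mathbb E\|V_I\|_p^p\le(\sqrt n\,\beta)^p.\tag{13}$$

For a kernel $\delta$, define the random $K\times K$ matrix
$$A[\delta]_{ab}=\langle\xi_a,v_b\rangle,\qquad\xi_a=\mathbb E_u[\delta(u)\,x_{(a,z'+u)}].$$
Parseval's identity gives $\mathbb E\|\xi_a\|^2\le\|\delta\|_*^2$, so $\mathbb E|A[\delta]_{ab}|\le\|\delta\|_*\beta_b$. Put $U=A[\delta_{b^*,0}]$ and $D=A[\partial_{b^*}]$. These matrices record the value and the slope of the scores at the decision boundary.

*Step 4: using the labels.* For $a\le b$, separation gives $A[\delta_{b,0}]_{ab}\le0\le A[\delta_{b,1}]_{ab}$. Together with (6), it also gives $A[\partial_b]_{bb}\ge cr^{-3/2}$. By (11) and (12),
$$\mathbb E|U_{ab}|\le2^{-K/3}\quad(a\le b),\qquad\mathbb E|D_{bb}|^q\ge c\,r^{-3q/2}.\tag{14}$$
For $a>b$, let $\rho\in[1/K,1]$ be a power of two. Both numbers $A[\delta_{b,\pm\rho2^b}]_{ab}$ are nonpositive. By (11) and (12), they equal $U_{ab}\pm\rho D_{ab}$ up to errors of mean absolute value at most $C\rho^2\beta_b$. Hence
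$$\mathbb E|D_{ab}|^q\le\rho^{-q}\,\mathbb E|U_{ab}|^q+C(\rho\beta_b)^q\qquad(a>b).\tag{15}$$

*Step 5: two applications of (10).* Renumber the scales as $1,\dots,K$, and fix $1\le d<n$. Consider the matrix $(U_{b'+d,\,b})$, where $b,b'\le K-d$ range over one residue class modulo $d$. Its entries with $b'<b$ are negligible by (14). Apply (10), use (13) for the full set of scales, and sum over the $d$ classes. This gives
$$\sum_b\mathbb E|U_{b+d,\,b}|^q\le Cd(\beta K)^q.$$
Summing over $d<n$ and averaging over the $K/n$ windows gives
$$\mathbb E\sum_{a>b\text{ in }I}|U_{ab}|^q\le Cn^3\beta^qK^{q-1}.$$

Now apply (10) to $D$ restricted to $I\times I$, with $\Delta=\{a>b\}$. By (13), (14) and (15),
$$c\,n\,r^{-3q/2}\le C\beta^q\big(n^q+\rho^{-q}n^3K^{q-1}+n^2\rho^q\big).$$
Choose powers of two $n\asymp K^{(1-q)/8}$ and $\rho\asymp K^{-(1-q)/(2q)}$. The bracket is then $O(nK^{-(1-q)^2/8})$, which proves (9). ∎
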